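# When Is Generalization to Unseen Cases Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the input distributions under which a learner can generalize to cases absent from its training set, with no assumption on the labels. The answer depends on one quantity, $\nu$, roughly the number of new cases encountered while the missing mass last halved. Every distribution-free Rademacher bound holds for off-training-set error if the empirical error is measured on the inputs seen once and the sample size is replaced by $\nu$, or by an estimate of $\nu$ computed from the data. Matching lower bounds hold for each input distribution of infinite support. If $\nu\to\infty$, one simple rule learns every VC class off the training set. Otherwise no learner can compete even with the two constant classifiers. We also prove an identity linking seen and unseen cases, which extends the data-dependent bound for finite classes to any symmetric notion of near-duplicate.

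## 1 Introduction

The No Free Lunch theorems [2, 3] evaluate a hypothesis by its *off-training-set error*, its error on inputs that did not occur in training. They raise the question of when a sample says anything about this error. Roos, Grünwald, Myllymäki and Tirri [1] gave a sufficient condition. A sample with few repetitions covers little probability, so the off-training-set error is close to the ordinary generalization error and the usual bounds carry over. Under a discrete distribution, however, the coverage tends to one. The two errors may then be unrelated, and the question remains.

**Our Contribution** We give a necessary and sufficient condition (Corollary 1). It is stated in terms of an *effective sample size* $\nu$, which has an observable counterpart $\hat\nu$. For a class of VC dimension $d$, the error on inputs seen exactly once is uniformly within $O\big(\sqrt{(d+\log(2/\delta))/\hat\nu}\big)$ of the off-training-set error, with probability $1-\delta$ (Thm. 1). For each input distribution, the sample size needed for excess error $\epsilon$ is, up to constants, the size beyond which $\nu$ stays above $d/\epsilon^2$ (Thm. 2). Finally, Thm. 3 is an identity that holds for any symmetric definition of which test cases count as seen.

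**Properties of Our Bounds** The upper bound is (1) *distribution-free* and *data-dependent*, and it (2) *remains informative as the coverage tends to one*. The lower bound (3) *holds separately for each input distribution*, even against learners that know that distribution. Together they make the upper bound (4) *complete*: it tends to zero whenever any learner can generalize to unseen cases.

**Relevance** Off-training-set error is the part of performance that memorization cannot improve. It matters most for data such as text or queries, where repetitions are common. The size of the missing mass might seem to decide whether this error can be controlled, but it does not. We exhibit a distribution under which the expected number of inputs seen once tends to infinity and generalization is still impossible.

Sec. 2 defines the effective sample sizes. Sec. 3 contains the bounds and the characterization, Sec. 4 treats near-duplicates, and Sec. 5 discusses consequences. The longer proofs appear in Appendix A.

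## 2 Preliminaries and Notation

The training sample $D=(Z_1,\dots,Z_n)$, $Z_i=(X_i,Y_i)$, is drawn independently from a distribution $P$ on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. The input distribution is $\mu$, and $p_x:=\mu(\{x\})$. An *atom* is a point with $p_x>0$. A *Poisson sample of size $t$* is an i.i.d. sample whose length is Poisson with mean $t$. Samples have fixed length unless we say otherwise. The letters $C,c$ denote positive universal constants whose values may change.

An input is *unseen* if it differs from all $X_i$. An example is a *singleton* if its input occurs once in $D$. We write $N_k$ for the number of inputs occurring exactly $k$ times.

**Definition 1 (errors).** *For a bounded function $f$ of an example and a fresh example $Z=(X,Y)$, let*
$$U(f):=\mathbb E\big[f(Z)\,\mathbb I_{\{X\text{ unseen}\}}\mid D\big],\qquad S(f):=\sum_{Z_i\text{ singleton}}f(Z_i).$$
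*The* missing mass *is $M:=U(1)$. The* off-training-set error *and the* singleton error *are*
$$\mathcal E_{\rm ots}(f):=U(f)/M,\qquad \mathcal E_{\rm sing}(f):=S(f)/N_1 .$$

An error with denominator zero is set to zero, and a bound with denominator zero is infinite. Classifiers take values $\pm1$ and are identified with their zero-one losses. If $|f|\le1$ and $N_1>0$, the triangle inequality gives, for any $t>0$,
$$|\mathcal E_{\rm ots}(f)-\mathcal E_{\rm sing}(f)|\le\frac{|tU(f)-S(f)|+|tM-N_1|}{N_1}.\tag{1}$$

**Definition 2 (effective sample sizes).** *Let $m(t):=\int e^{-tp_x}\mu(dx)$, the expected missing mass of a Poisson sample of size $t$. Put*
$$\tau(t):=\max\{u\in[0,t]: m(t-u)\le2m(t)\},\qquad \nu(t):=\tau(t)\,m(t).$$
*The* empirical effective sample size *is*
$$\hat\nu:=\hat aN_1,\qquad\text{where}\quad \hat a:=\max\Big\{b\in[0,1]:\sum_{k\ge2}N_kb^k\le bN_1\Big\}.$$

New inputs arrive at rate $m$. Hence, within a factor of two, $\nu(t)$ is the expected number of new inputs found since $m$ was twice its present value (or since the start, if it never was). If $N_+:=\sum_{k\ge2}N_k$, then
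$$\min\{N_1,\,N_1^2/N_+\}\le\hat\nu\le N_1.\tag{2}$$

**Lemma 1.** *For $L\ge1$, with probability at least $1-Ce^{-L}$,*
$$\hat\nu\le96\max\{\nu(n),L\}\quad\text{and}\quad\nu(n)\le48\max\{\hat\nu,L\}.$$

The proof is in Appendix A.

Let $\mathcal F$ be a class of losses with values in $[0,1]$. Classes are assumed countable to avoid questions of measurability. With independent uniform signs $\varepsilon_i$, define
$$\rho(k):=\sup_{z_1,\dots,z_k}\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^k\varepsilon_if(z_i)\Big|,$$
rounding non-integer arguments up. The standard distribution-free Rademacher bound on the gap between empirical and ordinary generalization error is $O\big(\rho(n)/n+\sqrt{\log(2/\delta)/n}\big)$. For classifiers of VC dimension $d\geq1$ and $k\ge1$, one has $\rho(k)\le C\sqrt{dk}$ [13]. Since $\rho$ is non-decreasing and subadditive,
$$\rho(j)\le(1+j/k)\,\rho(k)\qquad(j\ge0,\ k>0).\tag{3}$$

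## 3 Matching Off-training-set Error Bounds

The Good-Turing principle [4] suggests that singletons represent the unseen inputs. The next lemma, proved in Appendix A, says that they do so as accurately as an i.i.d. sample of size $\nu$ would.

**Lemma 2.** *Let $L\ge1$ and $\nu:=\nu(n)>16L$. With probability at least $1-Ce^{-L}$, we have $N_1>0$ and*
$$\sup_{f\in\mathcal F\cup\{1\}}\frac{|nU(f)-S(f)|}{N_1}\le C\left(\frac{\rho(\nu)}{\nu}+\sqrt{\frac L\nu}\right).$$

**Theorem 1 (transfer to unseen cases).** *For every $P$, $\mathcal F$, $n$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|\mathcal E_{\rm ots}(f)-\mathcal E_{\rm sing}(f)|\le C\left(\frac{\rho(\hat\nu)}{\hat\nu}+\sqrt{\frac{\log(2/\delta)}{\hat\nu}}\right).$$
*The same bound holds with $\nu(n)$ in place of $\hat\nu$.*

*Proof.* Apply Lemmas 1 and 2 with $L=\log(C/\delta)$. If $\nu(n)\le16L$, then also $\hat\nu\le CL$, and both bounds exceed one for a suitable constant. Otherwise Lemma 2 and (1) give the bound with $\nu(n)$. Since $\hat\nu\le96\nu(n)$, (3) converts it into the bound with $\hat\nu$. □

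A sample with $r$ repetitions has $N_1\ge n-2r$ and $N_+\le r$. By (2), a third of the sample may consist of repetitions at the cost of only a constant factor. Table 1 applies (2) to the counts reported in [1].

*Table 1: The UCI data-sets for which the coverage bound of [1] exceeds 0.3. That bound is added to a standard generalization bound, whereas $\hat\nu$ replaces the sample size in it.*

| DATA | $n$ | $r$ | BOUND OF [1] | $\hat\nu$ AT LEAST |
|---|---|---|---|---|
| Annealing | 798 | 8 | 0.3149 | 782 |
| Artificial Characters | 1000 | 34 | 0.5112 | 932 |
| Breast Cancer (Original) | 699 | 236 | 1.0 | 218 |
| Internet Advertisement | 2385 | 441 | 0.9865 | 1503 |
| Letter Recognition | 20000 | 1332 | 0.6503 | 17336 |
| Page Blocks | 5473 | 80 | 0.3509 | 5313 |

We turn to the converse. For the rest of this section $\mu$ is not supported on a finite set, so that $M>0$. The *excess error* of a classifier $\hat h$ over a class $\mathcal H$ is
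$$\mathcal E_{\rm ots}(\hat h)-\inf_{h\in\mathcal H}\mathcal E_{\rm ots}(h)=\frac1{2M}\left(\sup_{h\in\mathcal H}\int_{\rm unseen}h\eta\,d\mu-\int_{\rm unseen}\hat h\eta\,d\mu\right),\tag{4}$$
where $\eta(x):=\mathbb E[Y\mid X=x]$. Define
$$R_n(\mu,d):=\sup_{\mathrm{VC}(\mathcal H)\le d}\ \inf_{\text{learners}}\ \sup_{P\text{ with marginal }\mu}\mathbb E[\text{excess error}].$$
The learner may know $\mu$ and $\mathcal H$, may randomize, and may output any classifier. The *singleton rule* minimizes $\mathcal E_{\rm sing}$ over $\mathcal H$ and uses no knowledge of $\mu$.

**Lemma 3.** *There is a universal $n_0$ such that, for every $\mu$, $d\ge1$ and $n\ge n_0$, the following holds. For some $n'\in[n/4,2n]$ there is a prior on pairs $(\mathcal H,P)$, with $|\mathcal H|\le2^d$ and marginal $\mu$, under which every learner given $\mathcal H$ and $n'$ examples has expected excess error at least $c\min\{1,\sqrt{d/\nu(n)}\}$. For $d=1$, the class consists of the two constant classifiers.*

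The proof, in Appendix A, finds two obstacles. There may be too few examples resembling the unseen inputs. Alternatively, at a nearby sample size, a few unseen atoms may carry so much of the missing mass that their labels decide which hypothesis is best. A small $\nu$ always forces one of the two.

**Theorem 2 (optimality for each distribution).** *For every $\mu$, $d\ge1$ and $n$, the singleton rule shows that*
$$R_n(\mu,d)\le C\min\{1,\sqrt{d/\nu(n)}\}.$$
*For $n\ge n_0$,*
$$\max_{n/4\le n'\le2n}R_{n'}(\mu,d)\ge c\min\{1,\sqrt{d/\nu(n)}\}.$$
*Consequently, if $T(K):=\sup\{n:\nu(n)<K\}$ and $\epsilon$ is below a universal constant, then*
$$\tfrac14\,T(cd/\epsilon^2)\ \le\ \sup\{n:R_n(\mu,d)>\epsilon\}\ \le\ T(Cd/\epsilon^2).$$

*Proof.* The excess error of the singleton rule is at most twice the supremum in Thm. 1. Integrating the tail of that supremum gives the first bound. The second follows from Lemma 3. The last display combines the two; since $\nu(n)\le n$, we have $T(cd/\epsilon^2)\ge n_0$ for small $\epsilon$. □

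The lower bound lets the labels depend on the sample size. The next result needs only one fixed target.

**Corollary 1 (main result: when generalization is possible).** *For an input distribution $\mu$ of infinite support, the following are equivalent.*

*a) $\nu(n)\to\infty$.*

*b) $\hat\nu\to\infty$ in probability.*

*c) For every class of finite VC dimension, the expected excess error of the singleton rule tends to zero, uniformly over all $P$ with marginal $\mu$.*

*d) Some learner, possibly depending on $\mu$, satisfies $\limsup_n\mathbb E[\text{excess error}]\le0$ over the two constant classifiers, for each fixed measurable target $y:\mathcal X\to\{\pm1\}$ with $Y=y(X)$.*

*Proof.* Lemma 1 gives (a)⇔(b), Thm. 2 gives (a)⇒(c), and (c)⇒(d) is immediate.

Suppose (a) fails. If $\mu$ had a non-atomic part, $m$ would have a positive limit and $\nu$ would grow linearly. So $\mu$ is discrete, and we number its atoms by decreasing mass. By Lemma 3 there are $\beta>0$ and arbitrarily large sample sizes at which some prior forces expected excess error at least $\beta$. Choose such sizes $n_1<n_2<\cdots$ and integers $0=j_0<j_1<\cdots$ alternately, so that

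- a sample of size $n_i$ contains all atoms $j\le j_{i-1}$ with probability at least $1-\beta/8$, and
- $\sum_{j>j_i}p_j\le(\beta/8)\sum_{j>n_i}p_j$.

At size $n_i$ we always have $M\ge\sum_{j>n_i}p_j$. The expected share of the missing mass outside the block $(j_{i-1},j_i]$ is therefore at most $\beta/4$.

Draw $\eta_1,\eta_2,\dots$ independently from the chosen priors, and let $\eta=\eta_i$ on block $i$. A learner for $\eta$ yields a learner for $\eta_i$: simulate the other $\eta_l$ and relabel the examples outside block $i$. For a given output, the excess errors under $\eta$ and $\eta_i$ differ by at most twice the share just bounded. Thus every learner has expected excess error at least $\beta/2$ under $\eta$, at every size $n_i$.

Finally, let the $y(x)$ be independent signs with means $\eta(x)$. A sample labeled by $y$ can be simulated from one labeled by $\eta$ by copying the first label of each input to its repetitions. The unseen values of $y$ still have means $\eta(x)$. By Jensen's inequality in (4), the bound $\beta/2$ also holds for the random target $y$. Excess errors are bounded, so the reverse Fatou lemma gives, for each learner, a single $y$ with $\limsup_n\mathbb E[\text{excess error}]\ge\beta/2$. □

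Three examples illustrate the criterion.

*Power laws.* If $p_j\propto j^{-\alpha}$ with $\alpha>1$, then $m(t)$ is asymptotic to a multiple of $t^{1/\alpha-1}$, and $\nu(n)$ is of order $n^{1/\alpha}$. The sample complexity is of order $(d/\epsilon^2)^\alpha$, with constants depending on $\alpha$.

*Geometric distributions.* Here $\nu(t)\le t\,m(t)$ is bounded, so generalization is impossible.

*Many singletons do not suffice.* For each $i\ge1$, take $i$ atoms of mass $q_i:=1/(e\cdot i!)$. Group $i+1$ then has total mass $q_i$. For $t=\lambda/q_i$ with $1\le\lambda\le i+1$, the expected number of singletons in a Poisson sample is
$$t\,m(t)\ge ie^{-\lambda}+\lambda/e\ge(\log i)/e,$$
which tends to infinity. But at $t=\lceil(\log i)/q_i\rceil$ we have $m(t)=(2+o(1))q_i$ and $m(t-2/q_i)\ge(e^2-o(1))q_i$. Hence $\nu(t)\le4+o(1)$ along this sequence, and generalization is impossible.

We now compare these results with earlier ones. The closest bound is that of Feldman et al. [6]. They estimate $U(f)$ by $S(f)/n$ for a region selected from a VC class, with mean squared error $O(d\log(n/d)/n)$. Like the Good-Turing bounds of [5], this is an additive guarantee, and it must be divided by $M$ to bound an off-training-set error. For power laws the result is vacuous once $\alpha\ge2$, whereas Thm. 1 gives the rate $\sqrt d\,n^{-1/(2\alpha)}$ for every $\alpha>1$.

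For the missing mass alone, Ben-Hamou et al. [7] give sufficient conditions for estimation in relative error, and Mossel and Ohannessian [8] show that no estimator succeeds for all distributions. The ratio $N_1^2/(N_1+2N_2)$ is familiar from the variance of the Good-Turing estimator [7, 9]. Our $\hat\nu$ can be viewed as a correction of this ratio by the higher counts.

## 4 A Bound for Near-Duplicates

A test case is often regarded as seen when it merely resembles a training case. Let $\sim$ be any symmetric measurable relation on $\mathcal X$. In this section an input is *unseen* if it is related to no $X_i$. Join two examples when their inputs are related, and call the connected components *clusters*. Now $N_k$ counts clusters of size $k$, and singletons are clusters of size one. With these meanings, $U,S,M,\hat\nu$ and the two errors are defined as before.

The proofs for Sec. 3 use the independence of different atoms in a Poisson sample, which is unavailable when $\sim$ is not transitive. An identity takes its place. For a function $\theta$ and a collection $\Gamma$ of examples, write $\theta^\Gamma:=\prod_{z\in\Gamma}\theta(z)$.

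**Theorem 3 (cluster identity).** *Let $P$ and $\sim$ be arbitrary, and let $|\theta|\le a$. The products below run over the clusters of the sample.*

*a) For a Poisson sample of size $t$ and $a\le1$,*
$$\mathbb E\Big[e^{tU(\theta)}\prod_\Gamma(1-\theta^\Gamma)\Big]=1 .$$

*b) For a sample of fixed size $n$ and $a<1/4$,*
$$\Big|\,\mathbb E\Big[(1-U(\theta))^{-(n+1)}\prod_\Gamma(1-\theta^\Gamma)\Big]-1\Big|\le\frac{4a}{1-4a}.$$

The proof is in Appendix A. The first factor concerns only unseen cases, and the product is observable. Markov's inequality therefore gives confidence bounds directly.

**Corollary 2.** *Let $\mathcal F$ be finite, $n\ge2$, $0<\delta<1$, and $L:=\log(20|\mathcal F|\log_2(n)/\delta)$. For every $P$ and $\sim$, with probability at least $1-\delta$,*
$$\max_{f\in\mathcal F}|\mathcal E_{\rm ots}(f)-\mathcal E_{\rm sing}(f)|\le3\sqrt{L/\hat\nu}.$$

*Proof.* Apply Thm. 3.b to $\theta=ag$, where $g\in\{\pm1\}\cup\{\pm(2f-1):f\in\mathcal F\}$ and $a=2^{-j}/5\ge1/n$ with $j\ge0$. There are at most $4|\mathcal F|\log_2n$ choices. Each gives a positive random variable with mean at most 5. With probability at least $1-\delta$, none of them exceeds $e^L$.

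Take logarithms, and use $x\le-\log(1-x)\le x+\frac23x^2\le\frac43|x|$ for $|x|\le1/5$. This gives
$$a\big((n+1)U(g)-S(g)\big)\le L+\tfrac23a^2N_1+\tfrac43\sum_{k\ge2}N_ka^k .$$
If $a=u\hat a$ with $u\le1$, the right side is at most $L+2u^2\hat\nu$.

We may assume $u_0:=\sqrt{L/\hat\nu}<1/3$. Then $3/n\le u_0\hat a<1/3$, so some permitted $a$ has $u_0/2\le u\le u_0$. Dividing by $aN_1=u\hat\nu$, and using both signs of $g$, we get
$$\frac{|(n+1)U(g)-S(g)|}{N_1}\le\frac{u_0^2}u+2u\le3u_0.$$
In particular $M>0$. Apply (1) to $2f-1$ and divide by two. □

For comparison, Maurer [10], Chatterjee et al. [11] and Feldman et al. [6] bound the mean squared error of such neighborhood versions of the Good-Turing estimator by $O(1/n)$. Corollary 2 has exponential tails and adapts to a small missing mass. The closest identities we know are Privault's Laplace transform identities for Poisson stopping sets [12].

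## 5 Discussion – Implications of Our Results

Corollary 1 locates the boundary between the pessimistic reading of the No Free Lunch theorems and the reply of [1]. When $\nu\to\infty$, the data certify performance on unseen cases for any VC class, whatever the labels and however complete the coverage. When $\nu\not\to\infty$, the pessimistic reading is correct in a strong form. Knowing the input distribution does not suffice to match the better of two constants. Which case holds depends only on the masses of the atoms.

The results also identify which training error to minimize. Suppose one input has mass $2/3$ and label $+1$, and all others have label $-1$. Ordinary empirical error minimization over the constants eventually errs on every unseen case. The singleton rule makes no error there once that input has been repeated and a singleton is present.

Some limits remain. We have not optimized the constants in Thm. 1, so for a rich class and almost no repetitions the bound of [1] may be numerically better. Our lower bounds concern arbitrary labels, and a target known to lie in $\mathcal H$ can be easier to learn. For near-duplicates we prove an upper bound only.

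## A Postponed Proofs

Lemmas 1 and 2 rest on two propositions. The first is a classical Poissonization device.

**Proposition 1.** *Let $\mu(A)\le2/3$, and consider an event determined by the unordered examples with inputs in $A$. Its probability for a sample of size $n$ is at most three times its probability for a Poisson sample of size $n$.*

*Proof.* Given the number $j$ of such examples, their law is the same in both models. The probabilities of $j$ have ratio
$$\frac{\Pr[\mathrm{Poi}(n(1-\mu(A)))=n-j]}{\Pr[\mathrm{Poi}(n)=n]}\le\frac{(2en/3)^{-1/2}}{(e\sqrt n)^{-1}}<3 .$$
We used Stirling's formula and the standard bound $(2e\lambda)^{-1/2}$ on the point probabilities of $\mathrm{Poi}(\lambda)$. □

Partition $\mathcal X$ into the non-atomic part $\mathcal X_0$, two sets of atoms of mass at most $2/3$ each, and possibly one *large atom* of mass above $2/3$. If there is no large atom, the two sets are obtained by collecting atoms in decreasing order until their mass reaches $1/3$, if it ever does. Almost surely, all examples in $\mathcal X_0$ are singletons.

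**Proposition 2.** *Let $(\omega_i,Q_i)$ be countably many independent pairs, where $\omega_i\ge0$ and $Q_i$ is a probability measure on examples. Suppose $\sum_i\mathbb E(e^{\omega_i}-1)\le2s$ and $1\le L\le s$. With probability at least $1-e^{-L}$,*
$$F:=\sup_{f\in\mathcal F}\Big|\sum_i\big(\omega_iQ_if-\mathbb E[\omega_iQ_if]\big)\Big|\le34\rho(s)+6\sqrt{sL}.$$

*Proof.* We use symmetrization, the contraction principle and Yurinskii's martingale method; see [14, Chs. 4 and 6]. By truncation we may assume finitely many pairs. Symmetrization and Jensen's inequality give
$$\mathbb EF\le2\,\mathbb E\sup_f\Big|\sum_i\varepsilon_i\omega_if(z_i)\Big|,\qquad z_i\text{ drawn from }Q_i .$$

Condition on all $(\omega_i,z_i)$. Let $J_i$ be Bernoulli with mean $\omega_i$ if $\omega_i\le1$, and $J_i=\lceil3\omega_i^2\rceil$ otherwise. Let $W_i$ be a sum of $J_i$ fresh signs. We need Khintchine's inequality in the form
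$$\mathbb E\Big|\sum_l\varepsilon_lb_l\Big|\ge\Big(\tfrac13\sum_lb_l^2\Big)^{1/2}.\tag{5}$$
In both cases $\mathbb E|W_i|\ge\omega_i$. As $W_i$ is symmetric, contraction and Jensen's inequality allow us to replace $\varepsilon_i\omega_i$ by $W_i$. The result is a Rademacher sum over $\sum_iJ_i$ points. Since $\mathbb EJ_i\le8\,\mathbb E(e^{\omega_i}-1)$, (3) yields
$$\mathbb EF\le2\,\mathbb E\rho\Big(\sum_iJ_i\Big)\le34\rho(s).$$

The Doob martingale differences of $F$ satisfy $|\Delta_i|\le\omega_i+\mathbb E\omega_i$. Let $g(u):=e^u-1-u$. For $0\le\xi\le1/2$, convexity gives
$$\mathbb E[e^{\xi\Delta_i}\mid\text{past}]\le1+\mathbb Eg(2\xi\omega_i)\le1+4\xi^2\,\mathbb Eg(\omega_i).$$
Thus $\mathbb Ee^{\xi(F-\mathbb EF)}\le e^{8\xi^2s}$. Apply Markov's inequality with $\xi=\frac12\sqrt{L/s}$. □

In the next two proofs, write $\lambda_x:=np_x$, $\phi:=n\,m(n)$ and $a:=\tau(n)/n$, so that $\nu:=\nu(n)=a\phi$. Let $\hat\psi(b):=\sum_{k\ge2}N_kb^k$. Its mean in a Poisson sample of size $n$ is
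$$\psi(b)=\sum_xe^{-\lambda_x}\big(e^{b\lambda_x}-1-b\lambda_x\big)=\int_0^{bn}\big(m(n-u)-m(n)\big)\,du .$$
We have
$$\psi(a)\le\nu,\qquad\text{and}\qquad\psi(b)\ge\frac{b^2\phi}{4a}\quad\text{for }2a\le b\le1.\tag{6}$$
The first inequality follows from the definition of $\tau$. In the second, $a<1$, so $m(n-an)=2m(n)$. Convexity then gives $m(n-u)-m(n)\ge m(n)u/(an)$ for $u\ge an$, and we integrate over $[bn/2,bn]$.

*Proof of Lemma 1.* Let $G=\sum_{k\ge1}g_kN_k$ with $0\le g_k\le1$, and let $\bar G$ be its Poisson mean. With probability at least $1-Ce^{-L}$,
$$\bar G/2-4L\le G\le2\bar G+4L.\tag{7}$$
Indeed, by Chernoff's bound a sum of independent $[0,1]$-valued variables with mean $v$ lies in $[v/2-L,\,2v+L]$ with probability at least $1-2e^{-L}$. This applies directly on $\mathcal X_0$, and through Proposition 1 on each of the two sets of atoms. A large atom contributes at most one to each of $G$ and $\bar G$.

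We use (7) three times, first for $N_1$, whose Poisson mean is $\phi$. If $\phi\le16L$, then $\nu\le16L$ and $\hat\nu\le36L$, and the lemma holds. Otherwise
$$\phi/4\le N_1\le3\phi.\tag{8}$$

Put $b:=32\max\{a,L/\phi\}$. If $b\le1$, then (6) and (7) give
$$\hat\psi(b)\ge4b\phi-4L>3b\phi\ge bN_1 .$$
As $\hat\psi(b)/b$ is non-decreasing, $\hat a\le b$. This also holds if $b>1$. Hence $\hat\nu\le3b\phi=96\max\{\nu,L\}$.

For the other inequality we may assume $\nu\ge4L$. Then $\hat\psi(a)\le3\nu$ by (6) and (7), so
$$\hat\psi(a/12)\le3\nu/144\le(a/12)N_1 .$$
Thus $\hat a\ge a/12$ and $\hat\nu\ge\nu/48$. □

*Proof of Lemma 2.* Adding the constant 1 to $\mathcal F$ increases $\rho(\nu)$ by at most $\sqrt{2\nu}$. We bound the contribution of each part of $\mathcal X$ to $a(nU(f)-S(f))$, using Proposition 2 with $s=\nu$.

On $\mathcal X_0$, take $\omega_i=a\mathbb I_{\{X_i\in\mathcal X_0\}}$, and let $Q_i$ be the point mass at $Z_i$. The sum $\sum_i\omega_iQ_if$ is the contribution to $aS(f)$, and its mean is the contribution to $anU(f)$. Also $\sum_i\mathbb E(e^{\omega_i}-1)\le2an\mu(\mathcal X_0)\le2\nu$.

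On each of the two sets of atoms, pass to a Poisson sample by Proposition 1. The data at different atoms are then independent. Let $K_x$ be the count of $x$.

- For $anU(f)$, take $\omega_x=a\lambda_x\mathbb I_{\{K_x=0\}}$ and $Q_x=P(\cdot\mid X=x)$. By (6), $\sum_x\mathbb E(e^{\omega_x}-1)\le\psi(a)+a\phi\le2\nu$.
- For $aS(f)$, take $\omega_x=a\mathbb I_{\{K_x=1\}}$, and when $K_x=1$ let $Q_x$ be the point mass at the example observed. Here $\sum_x\mathbb E(e^{\omega_x}-1)\le2a\phi=2\nu$.

Both sums have mean $a\sum_x\lambda_xe^{-\lambda_x}\mathbb E[f\mid X=x]$, so the means cancel.

A large atom contributes nothing unless it occurs at most once. This has probability at most $(1+3n)3^{-n}\le Ce^{-L}$, because $L\le\nu\le n$.

Altogether $a|nU(f)-S(f)|\le C(\rho(\nu)+\sqrt{\nu L})$ for all $f$. Since $\phi\ge\nu>16L$, (8) gives $aN_1\ge\nu/4$. Dividing proves the lemma. □

*Proof of Lemma 3.* Divide $\mathcal X$ into $d$ cells as follows. Cut $\mathcal X_0$ into pieces of equal mass, and assign each atom to an independent uniform cell. Let $\mathcal H$ consist of the classifiers constant on each cell. In each case below we choose a set $A$ and put $\eta=0$ outside it. We first prove the bound for a Poisson sample of some size $s\in[n/2,n]$. Write $\nu=\nu(n)$ and $\tau=\tau(n)$.

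*Case 1: $n\,m(n)<2$.* Take $s=n$ and $A=\{x:np_x\le1\}$. The support is infinite, so $\mu(A)>0$. We have $n\mu(A)\le2e$ and $\sum_{x\notin A}e^{-np_x}\le2$, where each term is at most $1/e$. Thus the unseen set is exactly $A$ with probability at least $e^{-2e-4}$. (A similar event is used in [8].)

Let $\eta$ equal one uniform random sign throughout $A$. The class contains an optimal classifier, so the excess error is non-negative. On the event just described, its conditional mean is $1/2$.

*Case 2: $n\,m(n)\ge2$ and $\tau>n/8$.* Take $s=n$, $m=m(n)$ and $A=\{x:np_x\le12\}$. From $m(7n/8)\le2m$ we obtain
$$\int_Ae^{-np_x}\mu(dx)\ge m-2e^{-3/2}m\ge m/2.$$
Also $n\mu(A)\le e^{12}nm\le8e^{12}\nu$.

We use the usual biased-label construction [15, Ch. 14]. Let $\gamma^2:=\min\{1/2,\,d/(n\mu(A))\}$. On the part of $A$ in cell $j$, put $\eta=\gamma\sigma_j$, with independent uniform signs $\sigma_j$. Suppose this part contains $n_j$ training examples. By the Bhattacharyya bound, any guess of $\sigma_j$ is wrong with probability at least $\frac14(1-\gamma^2)^{n_j}\ge\frac14e^{-2\gamma^2n_j}$. Writing $j(x)$ for the cell of $x$, the expected excess error is at least
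$$\frac\gamma4\int_Ae^{-np_x}\,\mathbb E\left[\frac{e^{-2\gamma^2n_{j(x)}}}M\;\middle|\;x\text{ unseen}\right]\mu(dx).$$
Under this conditioning, $\mathbb En_{j(x)}\le n\mu(A)/d$ and $\mathbb EM\le m+12/n\le7m$. The function $e^{-u}/v$ is jointly convex for $v>0$. So the display is at least $\gamma e^{-2}/56\ge c\min\{1,\sqrt{d/\nu}\}$.

*Case 3: $n\,m(n)\ge2$ and $\tau\le n/8$.* Let $w:=1/m$ and $\kappa:=\min\{1,1/(4\nu)\}$. Choose $s$ to minimize $w(u)-\kappa u$ over $[0,n]$.

Since $w(n-\tau)=w(n)/2$ and $\kappa\tau\le w(n)/4$, the minimum is not at $n$. Comparing the values at $s$ and $n$ gives
$$s-w(s)/\kappa\ \ge\ n-w(n)/\kappa\ =\ n-\max\{w(n),4\tau\}\ \ge\ n/2.$$
Hence $n/2<s<n$ and $w'(s)=\kappa$. The point $u=s-w(s)/(2\kappa)$ lies in $[0,n]$, and minimality gives $w(u)\ge w(s)/2$. With $m:=m(s)$ and $\bar p:=\kappa m$, these two facts imply
$$\sum_xp_x^2e^{-sp_x}=\kappa m^2,\qquad\sum_xp_xe^{-sp_x}e^{p_x/(2\bar p)}\le2m.$$

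For $p>8\bar p$ we have $p\le8\bar p\,e^{-4}e^{p/(2\bar p)}$. Such atoms therefore contribute at most $16e^{-4}\kappa m^2<\kappa m^2/2$ to the first sum. Let $A$ be the set of remaining atoms, and let $\eta$ be an independent uniform sign on each of them.

The learner's term in (4) has mean zero, because the signs of unseen atoms are independent of the sample. Let $V_j$ be the sum of $p_x^2$ over the unseen atoms of $A$ in cell $j$. By (5), the expected excess error is at least
$$\frac1{2\sqrt3}\,\mathbb E\sum_j\frac{\sqrt{V_j}}M=\frac1{2\sqrt3}\sum_{x\in A}p_x^2e^{-sp_x}\,\mathbb E\left[V_{j(x)}^{-1/2}M^{-1}\;\middle|\;x\text{ unseen}\right].$$
Under this conditioning, $\mathbb EV_{j(x)}\le\kappa m^2/d+64\kappa^2m^2$ and $\mathbb EM\le9m$. By joint convexity, the display is at least
$$\frac{c\,\kappa}{\sqrt{\kappa/d+64\kappa^2}}\ge c\min\{1,\sqrt{d/\nu}\}.$$

*Fixed sample size.* Let $\beta$ be the lower bound obtained above. Since $\nu\le n$, we have $\beta\ge c/\sqrt n$. Let $B_j\le1$ be the infimum over learners of the expected excess error under the same prior, with exactly $j$ examples. Then $\sum_j\Pr[\mathrm{Poi}(s)=j]\,B_j\ge\beta$. The sizes outside $[n/4,2n]$ have probability at most $2e^{-n/16}$, which is at most $\beta/2$ for $n\ge n_0$. Hence $B_{n'}\ge\beta/2$ for some $n'$ in that interval. □

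*Proof of Thm. 3.* For a tuple $V$ of examples, let $\#V$ be its number of clusters. Let $q(V)$ be the probability that a fresh input is related to no input in $V$. Expanding the product gives
$$\prod_\Gamma(1-\theta^\Gamma)=\sum_A(-1)^{\#A}\theta^A,$$
where $A$ ranges over the subsamples with no edge to the rest of $D$. Also, $U(\theta)^j$ is the integral of $\theta^T$, with respect to $P^j$, over the $j$-tuples $T$ with no edge to $D$. We expand the first factor of each expectation in powers of $U(\theta)$. All series converge absolutely. In a term with $|T|=j$ and $|A|=l$, put $V:=A\cup T$ and $k:=j+l$.

*Part a.* The rest of the sample must have no edge to $V$. Integrating it out shows that the terms with given $j,l$ sum to
$$\frac{t^j}{j!}\frac{t^l}{l!}\int(-1)^{\#A}\,\theta^V\,\mathbb I_{\{\text{no edge between }A\text{ and }T\}}\,e^{-t(1-q(V))}\,dP^k .$$
Average over the $\binom kj$ possible positions of $T$ in $V$, and sum over $j+l=k$. We obtain
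$$\frac{t^k}{k!}\int\theta^Ve^{-t(1-q(V))}\sum_A(-1)^{\#A}\,dP^k,$$
where $A$ now ranges over all unions of clusters of $V$. The inner sum is $(1-1)^{\#V}$. It vanishes for $k\geq1$, and the term $k=0$ equals one.

*Part b.* Use $(1-x)^{-(n+1)}=\sum_j\binom{n+j}jx^j$. After the same averaging, the weight of a split $V=A\cup T$ is
$$\frac{\binom{n+j}j\binom nl}{\binom kj}\,q^{n-l}=\binom{n+j}kq^{n+j-k}=\frac1{k!}\frac{d^k}{dq^k}\,q^{n+j},$$
evaluated at $q=q(V)$. Summing over splits with their signs, the expectation equals $\sum_{k\ge0}\int\theta^VG_V\,dP^k$, where
$$G_V:=\frac1{k!}\frac{d^k}{dq^k}\Big[q^n\prod_{\Gamma\text{ cluster of }V}\big(q^{|\Gamma|}-1\big)\Big]_{q=q(V)} .$$
The term $k=0$ equals one. It suffices to prove $\int|G_V|\,dP^k\le4^k$ and sum a geometric series.

Suppose $\#V=s$, and put $b:=k-s$. Factor $q-1$ out of each cluster's term. The bracket becomes a sum of $\prod_\Gamma|\Gamma|$ terms of the form $q^N(q-1)^s$, with $n\le N\le n+b$. By Leibniz's rule,
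$$\left|\frac1{k!}\frac{d^k}{dq^k}\big[q^N(q-1)^s\big]\right|\le\sum_{i=0}^s\binom si\binom N{b+i}(1-q)^iq^{N-b-i},\tag{9}$$
where terms with $b+i>N$ are zero.

Designate $s$ of the $k$ positions as *roots*. Let $\Omega$ be the event that every cluster of $V$ contains a root. We claim that
$$\binom N{b+i}\int_\Omega(1-q(V))^i\,q(V)^{N-b-i}\,dP^k\le1.\tag{10}$$

To prove this, draw $s$ roots and $N$ further examples independently. Count the $b$-element sets $B$ of further examples with two properties. First, each member of $B$ is joined to a root by a path within $B$ and the roots. Second, exactly $i$ of the other further examples are adjacent to $B$ or to a root. The expected count is $\binom{b+i}b$ times the left side of (10).

The count never exceeds $\binom{b+i}b$, by the following form of a counting lemma of Fomin and Villanger [16]. Repeatedly take the first unexamined further example adjacent to a root or to an accepted example, and accept it if it belongs to $B$. This produces a string of $b$ acceptances and $i$ rejections, and the string determines $B$. Thus (10) holds.

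By (10), the integral of (9) over $\Omega$ is at most $2^s$. Finally, $\prod_\Gamma|\Gamma|$ is the number of ways to choose one root in each cluster. Summing over root sets and over the $b+1\le2^b$ values of $N$ gives
$$\int|G_V|\,dP^k\le\sum_{s=0}^k\binom ks\,2^{k-s}\,2^s=4^k.\qquad\square$$
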